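\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Ep}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Ot}{\tilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Ccal}{\mathcal C}

\title{SIS epidemics on dense open networks:\\ Sharp asymptotics for the level of infection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
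We study continuous-time SIS epidemics on networks that agents join and leave at Poisson times. The level of infection is measured by the mean square $V$ of the infection probabilities. Vizuete, Frasca and Panteley bounded its expectation from above, below the epidemic threshold, for an approximating process with replacements on a fixed averaged graph. For that process we give an explicit bound that is strictly smaller for every size $n\ge2$, and another that needs no stability condition. We then treat the open process itself, for any fixed reproduction number, on Erd\H{o}s--R\'enyi graphs and on graphons in which all pairs of types have a uniformly positive density of common neighbors. If the entry rate is at least constant and at most linear in the initial size $n$, and the arrival and departure rates have a bounded difference, we determine $\Ep{V}$ at times of order $n^{1/2+\alpha}$ with relative error $O(n^{-1/4+\alpha})$, for any small $\alpha>0$. For fixed rates, we extend the estimate to all later times in terms of the current size. In particular, with equal arrival and departure rates and reproduction number at most one, $\Ep{V}$ decays like an explicit multiple of $t^{-1/2}\log t$, although it stays bounded away from zero under replacements.
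\end{abstract}

\section{Introduction}

The SIS (Susceptible-Infected-Susceptible) model describes infections that confer no immunity. On a closed network its behavior is governed by a spectral threshold: the infection vanishes when the reproduction number $R_0$ is at most one, and settles at an endemic equilibrium otherwise \cite{LY}. The same dichotomy holds on graphons \cite{DDZ}. In an \emph{open} network, newcomers keep importing the infection and every arrival or departure modifies the graph, so the threshold alone no longer tells how much infection is present.

Vizuete, Frasca and Panteley \cite{VFP} formulated this problem with Poisson arrivals and departures on Erd\H{o}s--R\'enyi graphs. They substituted replacements for arrivals and departures, and the expected graph for the random one. For the resulting process, and under the stability condition, their main theorem bounds from above the long-term expectation of an aggregate function $V$. The approximation was supported by simulations, while unequal rates and graphon topologies were left as open problems.

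The closest later work that we know is by Vizuete and Hendrickx \cite{VH}. It gives upper bounds for linear consensus in open systems over graphons, when the population is bounded and the entire graph is sampled anew at each event. Laws of large numbers are available for individual-based SIS epidemics on graphon samples \cite{KHT,DFG} and for infections on dense graphs with dynamic edges \cite{BBHM}. They concern a fixed set of agents and a bounded time horizon, and they do not resolve quantities of order $1/n$, which is the size of $\Ep{V}$ for fixed rates and $R_0\le1$.

This paper strengthens the main theorem of \cite{VFP} in three steps. Theorem~\ref{thm:explicit} stays with the approximating process: it lowers the bound for every $n\ge2$ and gives a bound without the stability condition. Theorem~\ref{thm:main}, our main result, dispenses with both approximations and replaces the upper bound by the exact leading term for large populations. It holds for any fixed $R_0$, for graphons with a common-neighbor condition, and for entry rates from constant to linear in the size, provided that the arrival and departure rates have a bounded difference. At $R_0=1$, irregular graphons produce a term that the mean-field equation misses. Theorem~\ref{thm:long} extends the estimate, for fixed and possibly unequal rates, to all times after a transient. It shows on which time scales the replacement approximation can be trusted, and that it fails as $t\to\infty$ when $R_0\le1$.

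\section{SIS model on closed networks}

Consider $n$ agents with symmetric weights $a_{ij}\in[0,1]$, $a_{ii}=0$. The infection probability $x_i\in[0,1]$ of agent $i$ obeys
\begin{equation}\label{eq:sis}
\dot x_i=-\delta x_i+(1-x_i)h_i,\qquad h_i=\frac{\beta}{n}\sum_j a_{ij}x_j,
\end{equation}
where $\beta,\delta>0$ are the rates written $\bar\beta,\bar\delta$ in \cite{VFP}. We call $h_i$ the \emph{infection pressure} on $i$. The system is cooperative, so its flow preserves the coordinatewise order. The aggregate function is
\[
V(x)=\frac1n\|x\|^2\in[0,1].
\]

\begin{assumption}[Network]\label{ass:net}
The graphon $W:[0,1]^2\to[0,1]$ is symmetric and measurable, and for some $w_0>0$,
\[
\int_0^1W(u,u'')W(u'',u')\,du''\ge w_0\qquad\text{for all }u,u'.
\]
Agents have independent types $u_i$, uniform on $[0,1]$. Given the types, the weights of distinct pairs are independent, and the law of $a_{ij}$ is determined by $u_i,u_j$ and has mean $W(u_i,u_j)$.
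\end{assumption}

Taking $W\equiv p>0$ covers both the Erd\H{o}s--R\'enyi graph, with Bernoulli weights, and its expectation, with $a_{ij}=p$ for $i\ne j$.

Let $Kf(u)=\beta\int_0^1W(u,u')f(u')\,du'$ on $L^2[0,1]$, and $R_0=\|K\|/\delta$. The kernel of $K^2$ is bounded below by a positive constant. By the Perron--Jentzsch theorem, $\|K\|$ is therefore a simple isolated eigenvalue, with an eigenfunction $\varphi$ lying between two positive constants. We write $J_k=\int\varphi^k$ and normalize $J_2=1$. If $W\equiv p$, then $R_0=\beta p/\delta$ and all $J_k$ equal $1$.

\begin{proposition}[Endemic equilibrium \cite{DDZ}]\label{prop:endemic}
Under Assumption~\ref{ass:net}, if $R_0>1$, the equation $\delta z=(1-z)Kz$ has a unique nonzero solution $z_0:[0,1]\to[0,1]$.
\end{proposition}

\section{Open SIS epidemics}

The number of agents is now a process $n(t)$ with $n(0)=n_0$. Between events, the agents present follow \eqref{eq:sis} with $n=n(t)$.

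\begin{definition}[Events]
At a \emph{departure}, a uniformly chosen agent is removed. At an \emph{arrival}, an agent $j$ is added with state $\Theta_j$, and its type and weights are sampled as in Assumption~\ref{ass:net}. A \emph{replacement} is a departure immediately followed by an arrival. Weights between the other agents are unchanged.
\end{definition}

\begin{assumption}[Event processes]\label{ass:events}
Arrivals, departures and replacements follow independent Poisson processes with rates $\mu_a,\mu_d,\mu_r\ge0$, except that departures are suppressed when $n(t)=1$. The entry rate $\mu=\mu_a+\mu_r$ is positive. The $\Theta_j$ are independent copies of a variable $\Theta\in[0,1]$, independent of the events, types and weights, with $\Ep{\Theta}=m>0$ and $\Ep{\Theta^2}=s$. The initial states are arbitrary and may depend on the initial network.
\end{assumption}

The original process of \cite{VFP} has $\mu_r=0$ and Erd\H{o}s--R\'enyi weights. Their approximation has $\mu_a=\mu_d=0$ and $a_{ij}=p$ for $i\ne j$; we call it the \emph{averaged replacement process}. Throughout, $\rho=\mu/n_0$.

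\begin{proposition}[Earlier bound {\cite[Theorem 1]{VFP}}]
Let $b=\beta p(n_0-1)/n_0$. If $b<\delta$, the averaged replacement process satisfies
\begin{equation}\label{eq:old}
\limsup_{t\to\infty}\Ep{V(x(t))}\le\frac{\rho s}{\rho+2\delta-2b}.
\end{equation}
\end{proposition}

\section{Replacements on the averaged network}

The proof of \eqref{eq:old} discards the nonlinear term and treats the state as if it were aligned with the leading eigenvector. Both losses can be reduced by using positive correlations, a tool that goes back to Harris \cite{Harris} and was applied to Markovian epidemics by Donnelly \cite{Donnelly}. A random vector is \emph{associated} if any two bounded nondecreasing functions of it have nonnegative covariance.

\begin{lemma}[Association]\label{lem:assoc}
Started from $(1,\dots,1)$, the averaged replacement process converges in law to an exchangeable associated distribution $\pi$. For every initial state, $\limsup_{t\to\infty}\Ep{V(x(t))}\le\mathbb E_\pi[x_1^2]$.
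\end{lemma}
\begin{proof}
Two ordered initial states remain ordered if they undergo the same replacements. Hence the process started from $(1,\dots,1)$ dominates every other one and is stochastically decreasing in time. All its mixed moments converge, which gives an exchangeable limit $\pi$ and the inequality.

Postpone each replacement to the next multiple of $\Delta>0$. At these times each coordinate is redrawn independently, from the mixture of the point mass at its current value and the law of $\Theta$ with weights $e^{-\rho\Delta}$ and $1-e^{-\rho\Delta}$. The quantile function of this mixture is nondecreasing in the current value. The modified state is thus a nondecreasing function of independent uniform variables, and so it is associated \cite{EPW}. Association passes to limits in law \cite{EPW}, and we let $\Delta\to0$ and then $t\to\infty$.
\end{proof}

\begin{theorem}[Explicit bounds]\label{thm:explicit}
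Consider the averaged replacement process with $n_0\ge2$. Let $\kappa=\delta+\rho-b$, and let $\bar z$ be the positive root of $b\bar z^2+\kappa\bar z=\rho m$. Then
\begin{equation}\label{eq:all}
\limsup_{t\to\infty}\Ep{V(x(t))}\le\max\left\{\frac{\rho s+2b\bar z^2}{\rho+2\delta+2b\bar z},\ \frac{\rho(s+2m)}{\rho+2\delta}\right\}.
\end{equation}
If $b<\delta$, put $\omega=\beta p\bar z/(\mu m)$ and $y_-=\max\{0,\bar z-b\omega/(4\kappa)\}$. Then
\begin{equation}\label{eq:sub}
\limsup_{t\to\infty}\Ep{V(x(t))}\le\frac{(1+\omega)\rho s+2b\bar z^2}{(1+\omega)(\rho+2\delta+2by_-)-2b\omega}<\frac{\rho s}{\rho+2\delta-2b}.
\end{equation}
\end{theorem}
\begin{proof}
Let $b_1=\beta p/n_0$, and let $y,v,q$ be the expectations of $x_1,x_1^2,x_1x_2$ under $\pi$. The time derivative of a moment is a combination of moments, so it converges, and its limit must be zero. For $x_1$, $x_1^2$ and $x_1x_2$ this gives
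\begin{align}
\kappa y+bq&=\rho m,\label{eq:m1}\\
(\rho+2\delta)v+2b\,\mathbb E_\pi[x_1^2x_2]&=\rho s+2bq,\label{eq:m2}\\
(\delta+\rho)q&=\rho my+b_1\mathbb E_\pi\Big[(1-x_1)x_2\sum_{j\ge2}x_j\Big].\label{eq:m3}
\end{align}
Comparing \eqref{eq:m1} with the equation of $\bar z$, we get
\begin{equation}\label{eq:gap}
(\bar z-y)(\kappa+b\bar z+by)=b(q-y^2).
\end{equation}
Here $\kappa+b\bar z=\rho m/\bar z>0$, and $q\ge y^2$ by association. Thus $y\le\bar z$. Association also gives $\mathbb E_\pi[x_1^2x_2]\ge vy$, so that
\begin{equation}\label{eq:vbound}
v\le\frac{\rho s+2bq}{\rho+2\delta+2by}=\frac{\rho(s+2m)-2\kappa y}{\rho+2\delta+2by}.
\end{equation}
The last expression is monotone in $y\in[0,\bar z]$, and its values at the endpoints give \eqref{eq:all}.

Now let $b<\delta$, so $\kappa>0$. By association, the last term of \eqref{eq:m3} is at most $(1-y)(bq+b_1(v-q))$. Substituting \eqref{eq:m1} for $\rho m$ yields $\kappa(q-y^2)\le b_1(v-q)$. Since $\omega=b_1/(\kappa+b\bar z)$, it follows from \eqref{eq:gap} and \eqref{eq:m1} that
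\[
\bar z-y\le\frac{b\omega}{\kappa}(v-q),\qquad q-\bar z^2=\frac\kappa b(\bar z-y)\le\omega(v-q).
\]
As $v-q\le v-y^2\le1/4$, we have $y\ge y_-$. Also $q\le(\bar z^2+\omega v)/(1+\omega)$. Inserting both in \eqref{eq:vbound} and solving for $v$ proves the first inequality of \eqref{eq:sub}.

If $y_-$ is lowered to $0$, the denominator becomes $(1+\omega)(\rho+2\delta-2b)+2b$. The fraction is then a weighted mean, with positive weights, of $\bar z^2$ and the right-hand side of \eqref{eq:old}. The former is strictly smaller than the latter, because $\bar z<\rho m/\kappa$, $m^2\le s$ and $\kappa^2\ge\rho(\rho+2\delta-2b)$.
\end{proof}

\section{First moment}

We return to the open process, in which the states are correlated with the changing graph. We compare the agents with auxiliary ones exposed to a deterministic pressure, whose states are independent of the weights given the types, and we improve the comparison by iteration.

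Fix $\alpha\in(0,1/10]$ and $D\ge1$. In this section $n=n_0$, and the rates satisfy
\begin{equation}\label{eq:rates}
1/D\le\mu\le Dn,\qquad|\mu_a-\mu_d|\le D.
\end{equation}
Positive constants $c,C$, including those implicit in $O(\cdot)$, depend only on $W,\beta,\delta,m,s,\alpha,D$ and may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$. By \eqref{eq:rates}, the total event rate is at most $C\mu$, and $c/n\le\rho\le C$.

\subsection{Mean-field equilibrium}

For $g\ge0$ define
\[
\Phi(g)=\frac{\rho m+g}{\delta+\rho+g},\qquad\Psi(g)=\frac{\rho s+2g\Phi(g)}{\rho+2\delta+2g}.
\]
An agent that enters with state $\theta$ and is exposed to a constant pressure $g$ has, at age $\ell$, the state
\[
X(g,\theta,\ell)=\theta e^{-(\delta+g)\ell}+\frac{g}{\delta+g}\big(1-e^{-(\delta+g)\ell}\big).
\]
If $\ell$ is exponential with rate $\rho$ and independent of $\Theta$, the first two moments of $X(g,\Theta,\ell)$ are $\Phi(g)$ and $\Psi(g)$. Indeed, integration by parts gives $\rho\,\Ep{X^k-\Theta^k}=k\,\Ep{X^{k-1}(-\delta X+(1-X)g)}$ for $k=1,2$.

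\begin{lemma}[Equilibrium]\label{lem:eq}
For $0<\rho\le D$, the equation $z=\Phi(Kz)$ has a unique solution $z:[0,1]\to[0,1]$. Put
\[
H=Kz,\qquad y=\int z,\qquad v(\rho)=\int\Psi(H).
\]
Then $z\asymp H\asymp y\ge c\rho$ and $v(\rho)\asymp\rho+y^2$. For every function $g\ge0$,
\begin{equation}\label{eq:gain}
\Phi(g)-z=(1-\gamma_g)\,z\Big(\frac gH-1\Big),\qquad\gamma_g=\frac{g+\rho m/z}{\delta+\rho+g}\in(0,1).
\end{equation}
Moreover,
\begin{equation}\label{eq:regimes}
\begin{array}{lll}
R_0<1:&y\asymp\rho,&v(\rho)=\rho s/(2\delta)+O(\rho^2),\\[2pt]
R_0=1:&y\asymp\sqrt\rho,&v(\rho)=\rho s/(2\delta)+\rho mJ_1/(\delta J_3)+O(\rho^{3/2}),\\[2pt]
R_0>1:&y\asymp1,&v(\rho)=\int z_0^2+O(\rho).
\end{array}
\end{equation}
\end{lemma}
\begin{proof}
Since $\Phi$ is increasing, iteration from $0$ converges to a solution. Any solution has $z\asymp\rho+H$, so $y\ge c\rho$ and $\beta y\ge H\ge cK^2z\ge cy$. This gives $z\asymp H\asymp y$ and $v(\rho)\asymp\rho+y^2$. Identity \eqref{eq:gain} follows from
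\[
\Phi(g)-z=\frac{(1-z)(g-H)}{\delta+\rho+g},\qquad(1-z)H=(\delta+\rho)z-\rho m.
\]
If $z'$ is another solution, take $g=Kz'$ and apply $K$ to \eqref{eq:gain}. We get $\|g/H-1\|_\infty\le(1-\inf\gamma_g)\|g/H-1\|_\infty$ with $\inf\gamma_g>0$, so $z'=z$.

Integrating the equilibrium equation against $\varphi$ gives
\begin{equation}\label{eq:pair}
(\delta+\rho-\|K\|)\int\varphi z+\int\varphi zH=\rho mJ_1.
\end{equation}
The two integrals have orders $y$ and $y^2$. Together with $y\ge c\rho$, this gives the three orders of $y$, and the expansion for $R_0<1$ follows.

If $R_0=1$, then $\delta z-Kz=\rho(m-z)-zH=O(\rho)$. Since $\delta$ is a simple isolated eigenvalue, $z=Y\varphi+O(\rho)$ and $H=\delta Y\varphi+O(\rho)$ in $L^2$, with $Y=\int\varphi z$. By \eqref{eq:pair}, $\delta J_3Y^2=\rho mJ_1+O(\rho^{3/2})$, while $v(\rho)=\rho s/(2\delta)+Y^2+O(\rho^{3/2})$.

If $R_0>1$, the function $g=Kz_0$ satisfies $g\ge cK^2z_0\ge c$ and $g=K\Phi(g)+O(\rho)$. By \eqref{eq:gain}, $\|g/H-1\|_\infty\le(1-c)\|g/H-1\|_\infty+C\rho$. Hence $H=g+O(\rho)$ and $\Psi(H)=z_0^2+O(\rho)$.
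\end{proof}

\subsection{Size and ages of the population}

From now on $n$ is large, and
\[
T=n^{1/2+\alpha},\qquad\eps=n^{-1/4+\alpha/2},\qquad L=(\log n)^2.
\]
Both $f\lesssim g$ and $f=\Ot(g)$ mean $|f|\le L^Cg$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$, with a constant depending also on $k$. Polynomially many such events, with uniform constants, may be intersected. We use the Bernstein--Freedman inequality \cite{Freedman,vdG}: for a martingale started at $0$ with jumps at most $J$, the probability that it exceeds $C(\sqrt{\Sigma L}+JL)$ in absolute value while its predictable quadratic variation is at most $\Sigma$ is at most $2e^{-L}$.

Let $\Hcal$ be the history of the event times, their kinds and the identities of the leaving agents. It is independent of the types, the weights and the $\Theta_j$. Let $A_j$ be the current age of agent $j$, with $A_j=\infty$ for the initial agents. We denote by $P_t(\ell)$ the fraction of agents of age at most $\ell$ at time $t$, and by $\av{f}=n(t)^{-1}\sum_jf_j$ the average over the agents present.

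\begin{lemma}[Population]\label{lem:pop}
W.o.p., for all $0\le\ell\le t\le T$, the interval $[t-\ell,t]$ contains $\Ot(1+\mu\ell)$ events, and
\begin{equation}\label{eq:pop}
\frac{n(t)}n-1\lesssim\eps,\qquad\av{e^{-\delta A}}\lesssim\rho,\qquad P_t(\ell)-(1-e^{-\rho\ell})\lesssim\frac{\sqrt{\mu(1+\ell)}}n+\rho\ell\eps.
\end{equation}
In addition, $\Ep{P_t(\ell)}-(1-e^{-\rho\ell})\lesssim\rho\ell\eps$.
\end{lemma}
\begin{proof}
The count of events follows from Poisson tail bounds for intervals with endpoints on a grid of mesh $n^{-2}$. Integrating it against $\delta e^{-\delta\ell}$ gives $\sum_je^{-\delta A_j}\lesssim\mu$. Until it reaches $1$, the size $n(t)$ differs from $n$ by a difference of Poisson processes, so $n(t)-n\lesssim DT+\sqrt{\mu T}\lesssim n\eps$. This proves the first two estimates.

Fix $t$ and $\ell$, and let $\Pi(\tau)$ be the fraction of the agents at time $\tau$ that entered after $t-\ell$. A uniform departure does not change $\Pi$ in expectation. Therefore
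\[
d\Pi=\rho(\tau)(1-\Pi)\,d\tau+d\mathcal M,\qquad\rho(\tau)=\frac{\mu_a}{n(\tau)+1}+\frac{\mu_r}{n(\tau)},
\]
for a martingale $\mathcal M$, and
\[
\Pi(t)-(1-e^{-\rho\ell})=\int_{t-\ell}^te^{-\rho(t-\tau)}\big[(\rho(\tau)-\rho)(1-\Pi)\,d\tau+d\mathcal M\big].
\]
We have $|\rho(\tau)-\rho|\lesssim\rho\eps$ w.o.p., and also in expectation because $\rho(\tau)\le\mu$. The stochastic integral has mean zero, which proves the last claim. As long as $n(\tau)\ge n/2$, its jumps are $O(1/n)$ and its predictable quadratic variation is $O(\mu\ell/n^2)$. This gives the third estimate on the grid. Moving the endpoints to the grid changes $P_t(\ell)$ by $\Ot(1/n)$.
\end{proof}

\subsection{Bounds on the infection pressure}

Given a function $g\ge0$ on $[0,1]$, set $X_j=X(g(u_j),\Theta_j,A_j)$ and $X_j^0=X(g(u_j),0,A_j)$. The solution of $\dot x=-\delta x+(1-x)h$ in $[0,1]$ is increasing in $h$ and forgets its initial value at rate at least $\delta$. Hence, if the stated inequality holds throughout $[t-L,t]$ while $j$ is present,
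\begin{equation}\label{eq:compare}
\begin{aligned}
h_j\le g(u_j)&\ \Longrightarrow\ x_j(t)\le X_j+e^{-\delta L},\\
h_j\ge g(u_j)&\ \Longrightarrow\ x_j(t)\ge\max\{X_j-e^{-\delta L},\,(1-e^{-\delta L})X_j^0\}.
\end{aligned}
\end{equation}
Note that $e^{-\delta L}$ is smaller than any power of $n$.

\begin{lemma}[Response to a given pressure]\label{lem:response}
Let $g:[0,1]\to[0,\bar g]$ be deterministic and measurable, with $\bar g\le C$. W.o.p., for all $t\in[L,T]$ and all agents $i$ present,
\begin{align}
\big|\beta\av{a_{i\cdot}X}-(K\Phi(g))(u_i)\big|+\Big|\av{X^2}-\int\Psi(g)\Big|&\lesssim\frac{\bar g+\sqrt\rho}{\sqrt n}+\rho\eps,\label{eq:resp}\\
\Big|\beta\av{a_{i\cdot}X^0}-\Big(K\frac g{\delta+\rho+g}\Big)(u_i)\Big|&\lesssim\bar g\eps.\label{eq:resp0}
\end{align}
\end{lemma}
\begin{proof}
Condition on a history $\Hcal$ satisfying Lemma~\ref{lem:pop}, fix $t$ and $i$, and condition on $u_i$. The variables $a_{ij}X_j$, $j\ne i$, are independent and lie between $0$ and $\min\{1,e^{-\delta A_j}+\bar g/\delta\}$. Their variances sum to $\Ot(n(\rho+\bar g^2))$. By Bernstein's inequality, w.o.p.
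\[
\av{a_{i\cdot}X}=\int W(u_i,u)\av{X(g(u),m,A)}\,du+\Ot\Big(\frac{\bar g+\sqrt\rho}{\sqrt n}\Big),
\]
where the error absorbs terms of order $1/n$, such as the missing term $j=i$. For $f(\ell)=X(g(u),m,\ell)$ we have
\[
\av{f(A)}=f(\infty)-\int_0^\infty f'(\ell)P_t(\ell)\,d\ell,\qquad|f'(\ell)|\le Ce^{-\delta\ell}.
\]
Replacing $P_t(\ell)$ by $1-e^{-\rho\ell}$ turns the right-hand side into $\Phi(g(u))$. By \eqref{eq:pop}, the error is $\Ot(\sqrt{\rho/n}+\rho\eps)$, the ages $\ell>L$ contributing $O(e^{-\delta L})$. The same argument applies to $X_j^2\le X_j$, with $f(\ell)=\Ep{X(g(u),\Theta,\ell)^2}$. For $X^0$, the summands are at most $C\bar g$ and $|f'(\ell)|\le\bar ge^{-\delta\ell}$, so every error carries the factor $\bar g$. This gives \eqref{eq:resp0}.

Finally, take a union bound over the agents, the event times and a grid of mesh $n^{-2}$. Between these times the averages are Lipschitz in $t$, with constant $C$ for $X$ and $C\bar g$ for $X^0$.
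\end{proof}

The next proof is a quantitative version, with random errors, of Krasnosel'skii's iteration for monotone concave operators \cite{Kras}.

\begin{proposition}[Infection pressure]\label{prop:pressure}
W.o.p., for all $t\in[T/8,T]$ and all agents present, $h_i\lesssim y$. If $\rho\ge n^{-1/2}$ or $R_0>1$, then moreover $h_i=(1+\Ot(\eps))H(u_i)$.
\end{proposition}
\begin{proof}
Put $\nu(\lambda)=\rho+\lambda y^2$. For $0\le\lambda\le C/y$, Lemma~\ref{lem:eq} gives $\gamma_{\lambda H}\ge c\nu(\lambda)/y$. Suppose that $h_i\le\lambda H(u_i)$ for all agents on $[t_0,T]$, with $\lambda\ge1$. By \eqref{eq:compare}, \eqref{eq:resp} and \eqref{eq:gain}, w.o.p.\ $h_i\le\lambda'H(u_i)$ on $[t_0+L,T]$, where
\begin{equation}\label{eq:up}
\lambda'-1=(\lambda-1)\Big(1-\frac{c\nu(\lambda)}y\Big)+\frac\Lambda y\Big(\sqrt{\frac{\lambda\nu(\lambda)}n}+\rho\eps\Big)
\end{equation}
and $\Lambda$ is a fixed power of $L$. Likewise, a lower bound $h_i\ge\lambda H(u_i)$ with $0\le\lambda\le1$ yields, after a delay $L$, a lower bound with
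\begin{equation}\label{eq:down}
1-\lambda'=(1-\lambda)\Big(1-\frac{c\nu(\lambda)}y\Big)+\frac\Lambda y\Big(\sqrt{\frac{\nu(\lambda)}n}+\rho\eps\Big).
\end{equation}
The iterations below are deterministic and have polynomially many steps, so all steps are valid together w.o.p.

\emph{Upper bound.} Since $h_i\le\beta$, we start from $\lambda=\beta/\inf H\le C/y\le Cn$. The last term of \eqref{eq:up} is at most $c(\lambda-1)\nu(\lambda)/(2y)$ whenever
\[
\Lambda\Big(\sqrt{\frac\lambda{n\nu(1)}}+\eps\Big)\le\frac c2(\lambda-1).
\]
Because $n\nu(1)\ge1/D$, this holds for $\lambda-1\ge\eta:=C\Lambda^2\big((n\nu(1))^{-1/2}+\eps\big)$. As $\nu(\lambda)/y\ge2\sqrt\rho$, each such step multiplies $\lambda-1$ by at most $1-cn^{-1/2}$. After a time $\Ot(\sqrt n)=o(T)$ we have $h_i\le(1+\eta)H(u_i)$. We always have $\eta\lesssim1$, and $\eta\lesssim\eps$ if $\rho\ge n^{-1/2}$ or $R_0>1$.

\emph{Lower bound.} Suppose that we have a starting value $\lambda$ with $\nu(\lambda)\ge n^{-1/2}$. The last term of \eqref{eq:down} is then at most $2\Lambda\eps\nu(\lambda)/y$. While $1-\lambda\ge C\Lambda\eps$, each step multiplies $1-\lambda$ by at most $1-cn^{-1/2}$, since $y\le1$, and $\nu(\lambda)$ increases. We reach $1-\lambda\lesssim\eps$ in time $o(T)$. If $\rho\ge n^{-1/2}$, we may start from $\lambda=0$.

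It remains to find a starting value when $R_0>1$ and $\rho<n^{-1/2}$. By \eqref{eq:pop}, at each time $t\in[n^\alpha,T]$ at least $cn^\alpha$ agents have age at most $n^\alpha$. Given $\Hcal$ and $u_i$, their variables $a_{ij}\Theta_j$, $j\ne i$, are independent with means at least $mw_0$. Their sum is therefore at least $1$ w.o.p., simultaneously for all $i$ and all the polynomially many sets of agents involved. Since $x_j\ge\Theta_je^{-\delta A_j}$, we get $h_i\ge\xi\varphi(u_i)$ on $[n^\alpha,T]$, with $\xi=ce^{-\delta n^\alpha}/n$.

As $\|K\|>\delta$ and $\rho<n^{-1/2}$, there are constants $\xi_0,c_0>0$ such that
\[
K\frac{\xi\varphi}{\delta+\rho+\xi\varphi}\ge(1+2c_0)\xi\varphi\qquad\text{for }0<\xi\le\xi_0.
\]
By \eqref{eq:compare} and \eqref{eq:resp0}, whose errors are proportional to $\xi$, a delay $L$ improves $\xi$ to $(1+c_0)\xi$. After a time $O(n^\alpha L)=o(T)$, we have $h_i\ge\xi_0\varphi(u_i)\ge cH(u_i)$. This starting value is suitable because $y\asymp1$.
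\end{proof}

\subsection{The critical case}

When $R_0=1$ and entries are rare, the leading eigenvalue of the sampled graph matters. Its normalized fluctuations have order $n^{-1/2}$ unless $\varphi$ is constant \cite{KG,CH}, and for fixed $\mu$ this is also the order of $y$. Near the threshold, the closed model is known to reduce to a logistic equation along the leading eigenvector \cite{PVM}. We prove such a reduction for the open process. Write $\varphi_j=\varphi(u_j)$ and
\[
G=\frac1n\sum_{j\text{ initial}}(\varphi_j^2-1),\qquad B=\frac{4J_1J_3\rho m}\delta,\qquad Z_\pm=\frac{\sqrt{G^2+B}\pm G}{2J_3}.
\]

\begin{proposition}[Critical pressure]\label{prop:crit}
Let $R_0=1$ and $\rho<n^{-1/2}$. W.o.p., $Z_+\lesssim\sqrt\rho$, and $h_i=\delta Z_+\varphi_i+\Ot(\eps\sqrt\rho)$ for all $t\in[T/4,T]$ and all agents present.
\end{proposition}
\begin{proof}
Here $n^{-1/2}\lesssim\sqrt\rho\le\eps$. All estimates below hold w.o.p. By Proposition~\ref{prop:pressure} and \eqref{eq:pop}, on $[T/8+L,T]$,
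\begin{equation}\label{eq:apriori}
h_j\lesssim\sqrt\rho,\qquad x_j\le e^{-\delta A_j}+\Ot(\sqrt\rho),\qquad\av x\lesssim\sqrt\rho.
\end{equation}

\emph{Step 1: the graph.} Let $M=[\beta a_{ij}/n(t)]$ and $\zeta=M\varphi-\delta\varphi$. Given $\Hcal$, the set of agents present takes polynomially many values. Bernstein's inequality and Assumption~\ref{ass:net} thus give, for all $t\le T$ and all $i,j$,
\begin{equation}\label{eq:graph}
\zeta_i\lesssim n^{-1/2},\qquad\av{\varphi^k}-J_k\lesssim n^{-1/2}\ \ (k=2,3),\qquad G\lesssim n^{-1/2},\qquad(M^2)_{ij}\ge c/n.
\end{equation}
For $i\ne j$, the bounded variable $U_{ij}=\beta a_{ij}\varphi_i\varphi_j-\delta\varphi_i^2-\delta\varphi_j^2+\delta$ has mean zero given either $u_i$ or $u_j$. In the expansion of $\mathbb E[(\sum_{i\ne j}U_{ij})^{2k}\mid\Hcal]$, a term therefore vanishes if some index occurs only once, and this moment is $O(n^{2k})$ for each fixed $k$. By Markov's inequality, $|\sum U_{ij}|\le n^{5/4}$, that is,
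\[
\av{\varphi\zeta}=\delta(\av{\varphi^2}-1)+O(n^{-3/4}).
\]
Given $\Hcal$, the difference $n(t)(\av{\varphi^2}-1)-nG$ is a sum of $\Ot(\mu T)$ independent, bounded and centered terms. It is thus $\Ot(\sqrt{\mu T})=\Ot(n\eps\sqrt\rho)$, and
\begin{equation}\label{eq:G}
\av{\varphi\zeta}=\delta G+\Ot(\eps\sqrt\rho).
\end{equation}

\emph{Step 2: alignment with $\varphi$.} Fix $t\ge T/8+2L$, and let $\Ccal$ be the set of agents present throughout $[t-L,t]$. Only $\Ot(\mu)$ other agents are present at any time of this interval. Let $M_\Ccal$ be the restriction of $M(t)$ to $\Ccal$, and
\[
Q=M_\Ccal-\mathrm{diag}\big[(M_\Ccal\varphi)_i/\varphi_i\big],\qquad\|f\|_\varphi=\frac1n\sum_{i\in\Ccal}\varphi_i|f_i|.
\]
On the interval, $h_i=(M_\Ccal x)_i+\Ot(\rho)$ for $i\in\Ccal$, and $(M_\Ccal\varphi)_i/\varphi_i=\delta+\Ot(\sqrt\rho)$. By \eqref{eq:apriori}, the restriction of $x$ to $\Ccal$ solves $\dot x=Qx+f$ with $\|f\|_\varphi\lesssim\rho$.

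The matrix $Q$ is symmetric, nonnegative off the diagonal, and $Q\varphi=0$. Hence $e^{Q\tau}$ is nonnegative, preserves $\sum\varphi_ix_i$ and does not increase $\|\cdot\|_\varphi$. Entrywise, $e^Q\ge e^{-2\delta}M_\Ccal^2/2\ge c\varphi\varphi^T/n$, by \eqref{eq:graph} and $\mu<\sqrt n$. On vectors orthogonal to $\varphi$, the matrix $e^Q$ acts as the nonnegative matrix $e^Q-c\varphi\varphi^T/n$. It therefore contracts their norm by a constant factor smaller than one (Doeblin's argument).

By variation of constants on $[t-L,t]$, the restriction of $x(t)$ is within $\Ot(\rho)$ of a multiple $Y'\varphi$, with $Y'\lesssim\sqrt\rho$. Restoring the other agents gives $\av{|x-Y'\varphi|}\lesssim\rho$. By \eqref{eq:graph}, $Y:=\av{\varphi x}=Y'+\Ot(\rho)$. Since $h=Mx$ and the entries of $M$ are $O(1/n)$,
\begin{equation}\label{eq:align}
\av{|x-Y\varphi|}\lesssim\rho,\qquad h_i=\delta Y\varphi_i+\Ot(\rho).
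\end{equation}

\emph{Step 3: a scalar equation.} Let $Z=n^{-1}\sum_j\varphi_jx_j=(1+\Ot(\eps))Y$. Between events, the symmetry of $M$ and \eqref{eq:apriori}--\eqref{eq:align} give
\[
\dot Z=\frac{n(t)}n\big(\av{\zeta x}-\av{\varphi xh}\big)=\delta GZ-\delta J_3Z^2+\Ot(\eps\rho).
\]
In an interval of length $\ell$, the entering agents add to $Z$ the compound Poisson sum
\[
\frac1n\sum\varphi_j\Theta_j=\rho mJ_1\ell+\Ot\big(\sqrt{\mu(1+\ell)}/n\big).
\]
The sum of $e^{-\delta A_j}$ over the leaving agents has jumps at most $1$, and its compensator grows at a rate at most $C\mu\av{e^{-\delta A}}\lesssim\mu\rho$. This sum is thus $\Ot(1+\mu\rho\ell)$. By \eqref{eq:apriori}, the leaving agents remove $\Ot(1/n+\rho^{3/2}\ell)$ from $Z$. Both bounds are uniform over intervals, by the grid argument of Lemma~\ref{lem:pop}. Since
\[
\delta GZ-\delta J_3Z^2+\rho mJ_1=-k(Z-Z_+),\qquad k:=\delta J_3(Z+Z_-),
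\]
the difference $d=Z-Z_+$ satisfies, for $T/8+2L\le\tau\le t\le T$,
\[
d(t)-d(\tau)=-\int_\tau^tkd+E(\tau,t),\qquad E(\tau,t)\lesssim\eps\rho(t-\tau)+\frac{\sqrt{\mu(1+t-\tau)}}n.
\]

We have $Z_\pm\lesssim\sqrt\rho$ and $Z_+Z_-\asymp\rho$, so $k\ge L^{-C}\sqrt\rho$. We can therefore choose $\ell_0\lesssim\rho^{-1/2}$, which is $o(T)$, such that $\int_{t-\ell_0}^tk\ge L$. For $t\ge T/4$, let $t'=t-\ell_0$ and $w(\tau)=\exp(-\int_\tau^tk)$. Solving the linear equation and integrating by parts, we find
\[
d(t)=w(t')\big(d(t')+E(t',t)\big)+\int_{t'}^tE(\tau,t)w'(\tau)\,d\tau.
\]
Here $w(t')\le e^{-L}$, $w'\ge0$ and $\int w'\le1$. Consequently $d(t)\lesssim\eps\sqrt\rho+\rho^{1/4}n^{-1/2}\lesssim\eps\sqrt\rho$, and \eqref{eq:align} completes the proof.
\end{proof}

\subsection{Expectation of the aggregate function}

Define $\chi=(J_4-1)/(2J_3^2)$ if $R_0=1$, and $\chi=0$ otherwise.

\begin{theorem}[Expectation]\label{thm:main}
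Let Assumptions~\ref{ass:net} and \ref{ass:events} and condition \eqref{eq:rates} hold, and let $\alpha\in(0,1/10]$. With $v$ as in Lemma~\ref{lem:eq}, put $\hat v=v(\mu/n_0)+\chi/n_0$. For every $n_0$, every initial state and every $t\in[\frac12n_0^{1/2+\alpha},n_0^{1/2+\alpha}]$,
\begin{equation}\label{eq:main}
\big|\Ep{V(x(t))}-\hat v\big|\le Cn_0^{-1/4+\alpha}\,\hat v,
\end{equation}
where $C$ depends only on $W,\beta,\delta,m,s,\alpha,D$. If $R_0>1$ or $\mu\ge\sqrt{n_0}$, then also $\Var(V(x(t)))\le Cn_0^{-1/2+2\alpha}\hat v^2$. If $\mu_a=\mu_d=0$, these conclusions hold for all $t\ge\frac12n_0^{1/2+\alpha}$.
\end{theorem}
\begin{proof}
Since $V\le1$ and $\hat v\ge c/n$, we may assume that $n$ is large, and the events of failure are negligible in all expectations. It suffices to obtain a relative error $\Ot(\eps)$.

Suppose first that $\rho\ge n^{-1/2}$ or $R_0>1$. Then $v(\rho)\asymp\rho+y^2\ge cn^{-1/2}$, so $\chi/n\lesssim\eps v(\rho)$. By Proposition~\ref{prop:pressure}, the pressures lie between two deterministic functions $g=(1\pm L^C\eps)H$. For both, $\Psi(g)=(1+\Ot(\eps))\Psi(H)$, and the right-hand side of \eqref{eq:resp} is $O(\eps v(\rho))$. Hence \eqref{eq:compare} gives $V=(1+\Ot(\eps))\hat v$ w.o.p. This proves \eqref{eq:main} and the bound on the variance.

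Now let $\rho<n^{-1/2}$ and $R_0\le1$, and set $S=\av{\Theta^2e^{-2\delta A}}$. By the last claim of Lemma~\ref{lem:pop},
\begin{equation}\label{eq:shot}
\Ep S=s\int_0^\infty2\delta e^{-2\delta\ell}\,\Ep{P_t(\ell)}d\ell=\frac{\rho s}{2\delta}+\Ot(\eps\rho).
\end{equation}
If $R_0<1$, Proposition~\ref{prop:pressure} gives $h_j\lesssim\rho$. Then $x_j=\Theta_je^{-\delta A_j}+\Ot(\rho)$, and $V=S+\Ot(\rho^2)$ w.o.p.\ by \eqref{eq:pop}. The claim follows from \eqref{eq:shot} and \eqref{eq:regimes}.

If $R_0=1$, integrate $\dot x_j=-\delta x_j+h_j-x_jh_j$ over the last $\min\{A_j,L\}$ units of time. Proposition~\ref{prop:crit} and \eqref{eq:apriori} give, w.o.p.,
\[
x_j=\Theta_je^{-\delta A_j}+Z_+\varphi_j+\Ot\big(\eps\sqrt\rho+\sqrt\rho\,e^{-\delta A_j}\big),\qquad\text{so that}\qquad V=S+Z_+^2+\Ot(\eps\rho).
\]
We have $4J_3^2Z_+^2=2G^2+B+2F(G)$, where $F(g)=g\sqrt{g^2+B}$, and $\Ep{G^2}=(J_4-1)/n$. The function $F$ is odd, and $0\le F'''(g)=3B^2(g^2+B)^{-5/2}\le3B^{-1/2}$. As in Lindeberg's method, change the signs of the $n$ independent centered summands of $G$ one at a time. Their first two moments are unchanged, so Taylor's formula gives
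\[
2\big|\Ep{F(G)}\big|=\big|\Ep{F(G)}-\Ep{F(-G)}\big|\le Cn^{-2}B^{-1/2}\le Cn^{-3/2}.
\]
Thus $\Ep{Z_+^2}=\chi/n+\rho mJ_1/(\delta J_3)+O(n^{-3/2})$, and \eqref{eq:main} follows from \eqref{eq:shot} and \eqref{eq:regimes}.

Finally, if $\mu_a=\mu_d=0$, the network at any fixed time has $n$ agents and satisfies Assumption~\ref{ass:net}. We apply the result to the process restarted at time $t-T/2$.
\end{proof}

For $W\equiv p$, we have $\chi=0$ and
\begin{equation}\label{eq:ER}
\hat v=\frac{\rho s+2\beta pz^2}{\rho+2\delta+2\beta pz},\qquad\beta pz^2+(\delta+\rho-\beta p)z=\rho m,\quad z>0.
\end{equation}
When $\beta p<\delta$, we have $\omega\le\beta p/(n_0\kappa)=O(1/n_0)$. The new bound in \eqref{eq:sub} is therefore asymptotically exact as $n_0\to\infty$ under \eqref{eq:rates}. In contrast, for fixed $\mu$, the bound \eqref{eq:old} exceeds the true value by a factor that tends to $1/(1-R_0)$. When $\beta p=\delta$, it equals the constant $\mu s/(\mu+2\delta)$, whereas the true value is asymptotic to $\mu(s+2m)/(2\delta n_0)$.

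\begin{remark}[Irregular graphons]
At $R_0=1$, the constant $\chi$ is positive exactly when $\varphi$ is not almost everywhere constant. For fixed $\mu$, the term $\chi/n_0$ then has the same order as $v(\mu/n_0)$, so the mean-field equilibrium alone gives the wrong leading constant.
\end{remark}

\section{Long-term behavior}

Over long times the size moves away from $n_0$, and the level of infection follows the current size. Define, for $k\ge1$,
\[
\bar v(k)=\begin{cases}\Gamma/k,&R_0\le1,\\[2pt]\int z_0^2,&R_0>1,\end{cases}\qquad
\Gamma=\begin{cases}\dfrac{\mu s}{2\delta},&R_0<1,\\[8pt]\dfrac{\mu s}{2\delta}+\dfrac{\mu mJ_1}{\delta J_3}+\dfrac{J_4-1}{2J_3^2},&R_0=1.\end{cases}
\]

\begin{theorem}[Uniform estimate in time]\label{thm:long}
Let Assumptions~\ref{ass:net} and \ref{ass:events} hold with $1/D\le\mu\le D$ and $\mu_d\le D$, and let $\alpha\in(0,1/10]$. For every $n_0$, every initial state and all $t\ge n_0^{1/2+\alpha}$,
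\begin{equation}\label{eq:long}
\big|\Ep{V(x(t))}-\Ep{\bar v(n(t))}\big|\le C\,\Ep{n(t)^{-1/4+\alpha}\,\bar v(n(t))},
\end{equation}
where $C$ depends only on $W,\beta,\delta,m,s,\alpha,D$.
\end{theorem}
\begin{proof}
Let $T_k=k^{1/2+\alpha}$, and note that \eqref{eq:rates} holds for every initial size $k$. Suppose first that $n_0=k$ and $t\in[T_k/2,T_k]$. By Theorem~\ref{thm:main}, \eqref{eq:regimes} and \eqref{eq:pop}, both expectations on the left of \eqref{eq:long} equal $(1+O(k^{-1/4+\alpha}))\bar v(k)$. The expectation on the right is at least $ck^{-1/4+\alpha}\bar v(k)$: for large $k$ by \eqref{eq:pop}, and for bounded $k$ because no event occurs with probability at least $c$. So \eqref{eq:long} holds in this case.

For a general $t\ge T_{n_0}$, consider the stopping time
\[
\sigma=\inf\{\tau\ge0:t-\tau\le T_{n(\tau)}\}\le t-1.
\]
By right continuity, $t-\sigma\le T_{n(\sigma)}$. If $\sigma=0$, then $t=T_{n_0}$. If $\sigma>0$, then $t-\sigma\ge T_{n(\sigma^-)}\ge T_{n(\sigma)}/2$, because an event at most doubles the size. The history of events is independent of the types and weights. Given this history up to $\sigma$, the network at time $\sigma$ therefore satisfies Assumption~\ref{ass:net} with $n(\sigma)$ agents. The states at time $\sigma$ depend on the network, which Theorem~\ref{thm:main} permits. By the strong Markov property, the first case gives \eqref{eq:long} for the conditional expectations, and averaging completes the proof.
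\end{proof}

\begin{corollary}[Arrivals and departures]\label{cor:long}
Under the assumptions of Theorem~\ref{thm:long}, fix $n_0$ and the rates, with $\mu_a>0$, and let $t\to\infty$.
\begin{enumerate}
\item[(i)] If $R_0\le1$ and $\mu_a=\mu_d$, then
\[
\Ep{V(x(t))}=\frac{\Gamma\log t}{2\sqrt{\pi\mu_at}}+O(t^{-1/2}),
\]
where the implied constant may also depend on $n_0$ and the rates.
\item[(ii)] If $R_0\le1$ and $\mu_a>\mu_d$, then $t\,\Ep{V(x(t))}\to\Gamma/(\mu_a-\mu_d)$.
\item[(iii)] If $R_0\le1$ and $r=\mu_a/\mu_d<1$, then, with $C$ independent of $r$,
\[
\limsup_{t\to\infty}\Big|\Ep{V(x(t))}-\Gamma\,\frac{1-r}r\log\frac1{1-r}\Big|\le C(1-r).
\]
\item[(iv)] If $R_0>1$ and $\mu_a\ge\mu_d$, then $\Ep{V(x(t))}\to\int z_0^2$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $R_0\le1$, \eqref{eq:long} reads $\Ep V=\Gamma\,\Ep{1/n(t)}+O(\mathbb E[n(t)^{-5/4+\alpha}])$.

(i) The size is a symmetric random walk on $\mathbb Z$, of variance $2\mu_at$, folded about $1/2$. By the local central limit theorem, $\Pr[n(t)=k]=(\pi\mu_at)^{-1/2}(1+O(k^2/t))$ for $1\le k\le\sqrt t$, and this probability is $O(t^{-1/2})$ for all $k$. The values $k>\sqrt t$ contribute at most $t^{-1/2}$ to $\Ep{1/n(t)}$. Hence $\Ep{1/n(t)}=\log t/(2\sqrt{\pi\mu_at})+O(t^{-1/2})$, while $\mathbb E[n(t)^{-5/4+\alpha}]=O(t^{-1/2})$.

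(ii) We have $n(t)/t\to\mu_a-\mu_d$ almost surely, and $\Pr[n(t)\le(\mu_a-\mu_d)t/2]$ is exponentially small in $t$.

(iii) The law of $n(t)$ converges to the geometric law $(1-r)r^{k-1}$, $k\ge1$. Under this law, $1/k$ has mean $-r^{-1}(1-r)\log(1-r)$, and $k^{-5/4+\alpha}$ has mean at most $C(1-r)$.

(iv) Here $n(t)\to\infty$ in probability, so the right-hand side of \eqref{eq:long} tends to zero.
\end{proof}

Part (iii) identifies the leading term only as $r\uparrow1$, when the population is typically large.

These results also delimit the approximation of \cite{VFP}. Take $W\equiv p$ and a fixed rate $\mu$, and compare the original process with $\mu_a=\mu_d=\mu$ to the averaged replacement process. They have the same function $\bar v$. For $t\le n_0^{2-\alpha}$, we have $n(t)/n_0-1\lesssim n_0^{-\alpha/2}$ w.o.p. By Theorem~\ref{thm:long}, the ratio of the two expectations thus tends to one as $n_0\to\infty$, uniformly for $n_0^{1/2+\alpha}\le t\le n_0^{2-\alpha}$. For fixed $n_0$ and $R_0\le1$, the two processes eventually disagree. The expectation tends to zero for the original process, while under replacements the inequality $x_j\ge\Theta_je^{-\delta A_j}$ gives $\liminf_{t\to\infty}\Ep V\ge\rho s/(\rho+2\delta)$.

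\section{Numerical results}

We evaluate the formulas for the parameters used in \cite{VFP}: $p=0.5$, $\beta=0.1$, $\delta=0.075$, $\mu=7$, $m=1/2$ and $s=1/3$, so that $R_0=2/3$. The example there has $n_0=50$, and we add two larger sizes. No simulation is involved.
\begin{center}
\begin{tabular}{c|ccc}
$n_0$&Earlier bound \eqref{eq:old}&New bound \eqref{eq:sub}&Leading term \eqref{eq:ER}\\\hline
$50$&$0.243$&$0.186$&$0.186$\\
$500$&$0.0727$&$0.0387$&$0.0387$\\
$5000$&$0.00908$&$0.00345$&$0.00345$
\end{tabular}
\end{center}
The new bound matches the leading term to three digits, and the ratio between the two bounds grows towards $1/(1-R_0)=3$. For the original process with $\mu_a=\mu_d=7$, Corollary~\ref{cor:long} gives a decay like $t^{-1/2}\log t$, with constant $\Gamma/(2\sqrt{7\pi})\approx1.66$.

\section{Conclusion}

We sharpened the bound of \cite{VFP} for the averaged replacement process, and we found the leading term of the expected level of infection for large open networks that satisfy Assumption~\ref{ass:net} and the rate condition \eqref{eq:rates}. The result requires no stability condition. For fixed rates it holds uniformly in time after a transient, with the current size in place of the initial one, and it yields the exact decay when $R_0\le1$ and arrivals are at least as frequent as departures.

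Several questions remain. We do not claim that the exponent $1/4$ is optimal, and our constants are not uniform as $R_0$ approaches one. The proofs also rely on density and on the common-neighbor condition, so sparse open networks will need other arguments.

\end{document}
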